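# Partial Counterfactual Identification under Undetectable Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal bounds derived from a diagram assume that units do not affect one another. This paper determines what remains when that assumption is replaced by its observable consequence: the units' records are i.i.d., or nearly so, although influence may pass between units along every arrow. For every diagram with finite observed domains, any set of treatments, a single outcome and positive data, we bound the average direct effect in closed form. We prove that the bound is optimal for generic models. With one treatment the answer is all or nothing: either the Tian–Pearl criterion holds and the effect stays identified, or the optimal bound is generically Manski's natural bound. The second case includes instrumental variables and even the "Napkin" diagram, where the do-calculus gives a point. If the treatments lie in a C-tree rooted at the outcome, the collapse occurs for every positive model, with exactly i.i.d. data and groups of bounded size. For instrumental variables, one entropy inequality describes all attainable joint laws of instrument, treatment and potential outcomes, provided the data satisfy it strictly.

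## 1 Introduction

This paper studies what a causal diagram says about causal effects when the sampled units may interfere. Consider a trial that encourages vaccination. One person's invitation may change whether her partner is vaccinated, and her partner's vaccination may change whether she falls ill. An analyst who is worried about this can check whether partners' records are independent. Suppose that they are. Which of the usual conclusions may the analyst now draw?

Without interference, the theory is well developed. There is a complete algorithm for identifying causal effects (Tian and Pearl 2002; Shpitser and Pearl 2006). When identification fails, the *natural bounds*

$$P(\mathbf x,y)\le P(y_{\mathbf x})\le P(\mathbf x,y)+1-P(\mathbf x) \tag{1}$$

still hold (Robins 1989; Manski 1990), and a diagram can improve them considerably. Balke and Pearl (1997) found the optimal improvement for instrumental variables.

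Our starting point is the work of Zhang, Tian and Bareinboim (2021), who reduced optimal bounding in an arbitrary diagram to polynomial programming. They model a dataset as disconnected copies of one structural causal model. This implies that the records are independent, which can be checked. It also implies that the copies stay disconnected under interventions that were never performed, which cannot be checked.

Our goal is to separate these two implications in every diagram. We keep the first, drop the second, and compute the optimal bounds. The contributions are as follows.

1. For any set of treatments and one outcome, we give a closed-form bound. It is valid for all positive data and optimal for generic models (Theorem 1).
2. For one treatment, we characterize the diagrams in which (1) is optimal for *every* positive model with *exactly* i.i.d. data, and we give an explicit group size (Theorem 2).
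3. For instrumental variables, an entropy inequality replaces the linear constraints of Balke and Pearl (Theorem 3).

Section 4 shows that pairs of units already suffice to reverse the sign of an effect that the Balke–Pearl bounds certify.

### 1.1 Preliminaries

A causal diagram $\mathcal G$ is a directed acyclic graph over endogenous variables $\mathbf V$ and parentless exogenous variables $\mathbf U$. Each $V\in\mathbf V$ has a finite domain $\Omega_V\supseteq\{0,1\}$ and at least one exogenous parent. A structural causal model (SCM) gives independent laws to the exogenous variables and sets $V\gets f_V(\mathit{pa}_V,u_V)$. Functions may ignore arguments. A mechanism may also be randomized, since private noise can be stored in an exogenous parent.

Under an intervention, the *natural value* of $V$ is the output of $f_V$. Its *actual value* is what its children receive.

We write $V\leftrightarrow W$ if $V$ and $W$ share an exogenous parent. The *c-components* of a set $\mathbf W\subseteq\mathbf V$ are the connected components of $\leftrightarrow$ restricted to $\mathbf W$.

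A *base model* is an SCM specified by finite exogenous domains, probabilities $P(u)$ and kernels $p_V(v\mid \mathit{pa}_V,u_V)$. It is *positive* if all these parameters are positive. Every SCM is counterfactually equivalent to a base model (Zhang, Tian and Bareinboim 2021, Thm. 1). Total variation distance is written $d_{TV}$.

## 2 Partial Identification under Interference

**Definition 1.** A *group model* of size $n$ is an SCM with diagram $\mathcal G$ in which each $V$ is replaced by a vector $\bar V=(V_1,\dots,V_n)\in\Omega_V^n$. The intervention $\mathrm{do}_i(\mathbf x)$ overwrites the $i$-th entries of the variables $\mathbf X$ with $\mathbf x$.

An arrow $V\to W$ thus allows any unit's $V$ to affect any unit's $W$, and confounders may act on the whole group. Every missing arrow is still missing, and there are no arrows between copies of the same variable.

The target is

$$\theta(M)=\frac1n\sum_{i=1}^n P_M\big(Y_i=y\mid \mathrm{do}_i(\mathbf x)\big).$$

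Contrasts of this quantity are the average direct effects of Sävje, Aronow and Hudgens (2021). For disconnected copies of one SCM, it equals $P(y_{\mathbf x})$.

**Definition 2.** The *misfit* of a group model to a distribution $P(\mathbf V)$ is $d_{TV}(P_M(\bar{\mathbf V}),P^{\otimes n})$. The *identified set* $\Theta(P)$ consists of all limits of $\theta(M)$ along sequences of group models, of any sizes, whose misfit tends to zero.

We also allow experiments on other groups. A *design* overwrites a set $\mathbf Z$ in every unit of a group, using independent draws from a fixed law. This covers both $\mathrm{do}(\mathbf z)$ and ordinary randomized trials.

### 2.1 Robust and Fragile Treatments

Let $\mathbf A$ consist of $Y$ and its ancestors, in a fixed topological order. Let $\mathbf C(V)$ be the c-component of $\mathbf A$ that contains $V$. Treatments outside $\mathbf A$ cannot affect $\bar Y$, so we assume $\mathbf X\subseteq\mathbf A\setminus\{Y\}$.

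**Definition 3.** A treatment $X$ is *fragile* if it has a child in $\mathbf C(X)$. Otherwise it is *robust*.

Split $\mathbf X$ into its fragile part $\mathbf F$ and its robust part $\mathbf R$. Let $\sigma_V$ be the map that overwrites the variables in $\mathbf R\setminus\mathbf C(V)$ with their values in $\mathbf x$. Define a distribution on $\Omega_{\mathbf A}$ by

$$P^{\mathbf R}(\mathbf v)=\prod_{V\in\mathbf A}P\big(v_V\mid \sigma_V\mathbf v_{<V}\big),$$

and put

$$l=P^{\mathbf R}(\mathbf x_{\mathbf F},y),\qquad r=l+1-P^{\mathbf R}(\mathbf x_{\mathbf F}). \tag{2}$$

In words, we adjust for the robust treatments and then apply the natural bounds to the fragile ones.

**Theorem 1.** *The following hold in every diagram.*

*(a) Suppose $p=\min_{\mathbf a}P(\mathbf A=\mathbf a)>0$. Every group model with misfit $\delta$, of any size, satisfies*

$$l-2|\mathbf A|\delta/p\ \le\ \theta(M)\ \le\ r+2|\mathbf A|\delta/p .$$

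*(b) For each choice of finite exogenous domains, there is a polynomial $\gamma$ on base models, not identically zero, with the following property. Let $M_0$ be a positive base model with $\gamma(M_0)\neq0$ and observational distribution $P$. Fix $\theta^*\in[l,r]$ and finitely many designs. For all large $n$, some group model of size $n$ has $\theta(M)=\theta^*+O(n^{-1/2})$. Its law is within $O(e^{-c\sqrt n})$ of that of $n$ disconnected copies of $M_0$, for some $c>0$, both observationally and under each design.*

*In particular, $\Theta(P)=[l,r]$ for every such $P$.*

We call the models in (b) *generic*. They are dense among base models and have full Lebesgue measure. For them, the whole-group experiments in (b) do not narrow the interval.

The interference can be sparse. By the proof, a population of $N$ units can be divided into noninteracting groups of size $O(\log N)$ so that $\theta$ is within any prescribed distance of $\theta^*$. The entire dataset is then $o(1)$ away from i.i.d., so no test has nontrivial power in the limit.

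**Corollary 1.** *Consider one treatment and a generic model. If the treatment is robust, $\Theta(P)$ is the single point $P(y_x)$. If it is fragile, $\Theta(P)$ is the whole interval (1).*

A robust treatment has an identifiable effect in the ordinary sense. Hence, for one treatment, every non-identifiable effect generically falls back to the natural bounds. Some identifiable effects do too (Section 4).

**Related work.** Optimal bounds without interference are studied by Zhang, Tian and Bareinboim (2021), Sachs et al. (2023), Duarte et al. (2024) and Bellot (2026). Sävje, Aronow and Hudgens (2021) show that randomized experiments estimate direct effects under limited interference of unknown form. Owusu and Avila Márquez (2026) examine the role of independent treatment assignments. Interference is known to complicate noncompliance (Sobel 2006), and identification has been restored under further structure (Imai, Jiang and Malani 2021). Manski (2013) bounds treatment response under social interactions, and Sherman and Shpitser (2018) give graphical identification results for dependent data. We know of no earlier optimal bound for arbitrary diagrams under unknown interference.

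The condition in Definition 3 and the adjustment formula come from Tian and Pearl (2002). The same condition governs effects on the treated (Shpitser and Pearl 2009). The new points are that the formula is stable uniformly in $n$, and that failure of the condition generically destroys all information beyond (2). The proof borrows parity constructions from Shpitser and Pearl (2006) and cancelling perturbations along confounded paths from Evans (2018).

### 2.2 Bounding Joint Counterfactuals

The same construction handles several hypothetical worlds at once. Let $X$ be one treatment, $B\subseteq\Omega_X$ a nonempty set, and $E$ an event about a unit's factual record. Consider the probability, averaged over units $i$, that $E$ holds and that $Y_i=y^{(x)}$ under $\mathrm{do}_i(x)$ for every $x\in B$.

**Corollary 2.** *If $X$ is fragile and the model is generic, the identified set of this probability is an interval with upper endpoint*

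$$P(E,X\notin B)+\sum_{x\in B}P(E,x,y^{(x)}).$$

*Its lower endpoint is $P(E,x,y^{(x)})$ if $B=\{x\}$, and $0$ if $|B|\ge2$.*

In these cases the diagram adds nothing to the assumption-free observational bounds on probabilities of causation (Tian and Pearl 2000). Appendix A proves Theorem 1 and Corollary 2.

## 3 Exact Independence and Instrumental Variables

### 3.1 Groups of Bounded Size

A set $\mathbf T\ni Y$ is a *$Y$-rooted C-tree* if it is a single c-component and each of its members has a directed path to $Y$ inside $\mathbf T$. These are the vertex sets of the C-trees of Shpitser and Pearl (2006). In their presence, neither genericity nor approximation is needed.

**Theorem 2.** *(a) Let $\mathbf X\subseteq\mathbf T\setminus\{Y\}$ for a $Y$-rooted C-tree $\mathbf T$, and put $K=(|\mathbf X|+1)|\mathbf T|+1$. Let $M_0$ be a base model whose kernels on $\mathbf T\setminus\{Y\}$ have all entries at least $\varepsilon>0$. If*

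$$n\ge K^2\ln K/(2\varepsilon),$$

*then every value in (1) equals $\theta(M)$ for some group model of size $n$ with zero misfit. This model also agrees exactly with disconnected copies of $M_0$ under every design on variables outside $\mathbf T$.*

*(b) Suppose a single treatment $X$ lies in no $Y$-rooted C-tree, and $P$ is uniform. Then every group model with zero misfit has $\theta(M)=1/|\Omega_Y|$.*

So for one treatment and exactly i.i.d. data, the natural bounds are optimal at all positive base models if and only if the treatment lies in a $Y$-rooted C-tree.

The "IV" diagram is $Z\to X\to Y$ with $X\leftrightarrow Y$. There $\mathbf T=\{X,Y\}$ and $K=5$, so any $n\ge21/\varepsilon$ suffices. This order of magnitude is necessary.

**Proposition 1.** *In the IV diagram with binary $Z$ and $X$, suppose $P(z)>0$ and $P(X\ne z\mid z)\le\varepsilon$ for both $z$. Every group model of size $n$ with zero misfit has $|\theta(M)-P(y\mid Z=x)|\le2n\varepsilon$.*

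When $Z$ is a fair bit and $X$ flips it with probability $\varepsilon$, the interval (1) has width $1/2$. The instrument therefore loses its value at group size of order $1/\varepsilon$. Appendix B proves both results.

### 3.2 All Potential Outcomes in the IV Diagram

The IV diagram still constrains the joint law of the instrument and the potential outcomes. Let $\rho_i:\Omega_X\to\Omega_Y$ send $x$ to the value of $Y_i$ under $\mathrm{do}_i(x)$. Let $q_M$ be the law of $(Z_i,X_i,\rho_i)$, averaged over $i$. Let $\mathcal Q(P)$ be the set of limits of $q_M$ as the misfit tends to zero.

**Theorem 3.** *In the IV diagram, suppose $P(x)>0$ for all $x$. Then*

$$\mathcal Q(P)\subseteq\big\{q:\ (Z,X,\rho(X))\sim P,\quad I_q(Z;X,\rho)\le H_P(X)\big\}.$$

*Equality holds if $I_P(Z;X,Y)<H_P(X)$. If $I_P(Z;X,Y)>H_P(X)$, both sets are empty.*

Under the strict inequality, any event in $(Z,X,\rho)$ can thus be bounded optimally by a convex program.

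Without interference, $I(Z;X,Y)\le H(X)$ is a known necessary condition that is not sufficient (Chaves et al. 2014; Henson, Lal and Pusey 2014). With interference it becomes the exact test of the diagram, apart from the case of equality. The observational part of this statement is closely related to coordination by implicit communication (Cuff and Zhao 2011). Our proof, in Appendix C, adapts the channel synthesis argument of Cuff (2013).

## 4 Examples

**Example 1: Benchmark diagrams.** The table applies our results to diagrams from the experiments of Zhang, Tian and Bareinboim (2021). The query is the effect of $X$ on $Y$, given observational data from a positive base model.

| Diagram | Confounded path from $X$ to a child | Without interference | With interference |
|---|---|---|---|
| Frontdoor | none | point | same point |
| Napkin | $X\leftrightarrow W\leftrightarrow Y$ | point | (1), generically |
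| IV, Double Bow | $X\leftrightarrow Y$ | can improve on (1) | (1), always |
| M+BD | $X\leftrightarrow Z\leftrightarrow Y$ | polynomial program | (1), always |

**Example 2: A sign reversal with pairs.** Take the binary IV diagram with $n=2$ and independent fair bits $Z_1,Z_2$. With probability $1/4$, both members comply, so $X_i=Z_i$. With probability $3/4$, the pair is *coordinated* and holds a hidden fair bit $b$. A coordinated pair acts as follows.

- If $Z_1\oplus Z_2\ne b$, one member, chosen uniformly, defies the assignment.
- Otherwise, both defy with probability $1/6$ and both comply with probability $5/6$.

Given any assignment, the four patterns of defiance have probabilities $9/16$, $3/16$, $3/16$ and $1/16$. The members therefore appear to defy independently, each with probability $1/4$.

Let $Y_i$ be $X_i$, flipped independently with probability $1/4$. The only exception is a coordinated pair with $X_1\oplus X_2\neq b$, where $Y_i=1-X_i$. The exception never occurs without intervention, so the records are exactly i.i.d.

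The Balke–Pearl lower bound on the average effect is at least

$$P(X=Y=1\mid Z=1)+P(X=Y=0\mid Z=0)-1=\tfrac18 .$$

The direct effect is $1/2$ in uncoordinated pairs and $3/8-5/8=-1/4$ in coordinated pairs. Its true average is $-1/16$.

## 5 Conclusion

This paper determined what a diagram and i.i.d.-looking data imply about a direct effect when units may interfere. For one outcome and generic positive models, the answer is the closed form (2). Any narrower interval relies on a further restriction on interference that such data cannot confirm.

Our constructions are worst cases, and subject knowledge may rule them out. We have not settled several outcomes, joint counterfactuals for robust treatments, or non-generic models beyond the cases of Section 3.

## A. On the Optimality of the Closed-Form Bound

### A.1 Validity

Fix a group model and a unit $i$. In this subsection, $\mathbf v$ assigns a vector to each variable in $\mathbf A$, and $\sigma_V$ acts only on $i$-th entries. For a set $\mathbf W$ of variables, put

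$$Q_{\mathbf W}(\mathbf v)=P\big(f_V(\mathbf v_{\mathit{pa}(V)},U_V)=v_V\text{ for all }V\in\mathbf W\big).$$

For $\mathbf S=\mathbf C(V)$, define the probability kernel

$$q_V(v_V\mid\mathbf v_{<V})=Q_{\mathbf S_{\le V}}(\mathbf v)\big/Q_{\mathbf S_{<V}}(\mathbf v),$$

taking it to be uniform when the denominator vanishes. Then $Q_{\mathbf S}=\prod_{V\in\mathbf S}q_V$. This remains true when a denominator vanishes, since an earlier factor is then zero.

Distinct c-components have disjoint exogenous parents. So the observational law of $\bar{\mathbf A}$ is $\tilde P=\prod_V q_V$.

**Lemma 1.** *Under $\mathrm{do}_i(\mathbf x_{\mathbf R})$, the natural values of $\bar{\mathbf A}$ have law $\prod_V q_V(v_V\mid\sigma_V\mathbf v_{<V})$.*

*Proof.* Let $\sigma$ overwrite the $i$-th entries of all of $\mathbf R$. The natural values equal $\mathbf v$ exactly when $f_V((\sigma\mathbf v)_{\mathit{pa}(V)},U_V)=v_V$ for all $V$. These conditions are independent across c-components.

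Fix a c-component $\mathbf S$, and write $\sigma_{\mathbf S}$ for the map $\sigma_V$ shared by its members. By robustness, no member of $\mathbf R\cap\mathbf S$ is a parent of a member of $\mathbf S$. Hence $\sigma\mathbf v$ and $\sigma_{\mathbf S}\mathbf v$ agree on all parents of members of $\mathbf S$. Also, $\sigma_{\mathbf S}\mathbf v$ and $\mathbf v$ agree on $\mathbf S$. The conditions for $\mathbf S$ therefore have probability $Q_{\mathbf S}(\sigma_{\mathbf S}\mathbf v)$. Multiplying over c-components gives the claim. ∎

For $n=1$, this shows that $P^{\mathbf R}$ is the law of the natural values under $\mathrm{do}(\mathbf x_{\mathbf R})$ in any SCM with positive observational distribution $P$.

**Lemma 2.** *If the misfit is $\delta$, the law in Lemma 1 is within $2|\mathbf A|\delta/p$ of the product law $L$ that gives $P^{\mathbf R}$ to unit $i$ and $P$ to every other unit.*

*Proof.* Let $k_V$ be the conditional law of $\bar V$ given its predecessors under $P^{\otimes n}$. Put

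$$D_V(\mathbf v_{<V})=d_{TV}\big(q_V(\cdot\mid\mathbf v_{<V}),\,k_V(\cdot\mid\mathbf v_{<V})\big).$$

The triangle inequality gives

$$E_{P^{\otimes n}}D_V=d_{TV}(P^{\otimes n}_{<V}q_V,\ P^{\otimes n}_{\le V})\le d_{TV}(P^{\otimes n}_{<V},\tilde P_{<V})+d_{TV}(\tilde P_{\le V},P^{\otimes n}_{\le V})\le2\delta .$$

We have $L=\prod_Vk_V(v_V\mid\sigma_V\mathbf v_{<V})$. Replacing one kernel at a time bounds the distance in the lemma by

$$\sum_V E_L\,D_V(\sigma_V\mathbf v_{<V}).$$

Under $L$, the vector $\sigma_V\mathbf v_{<V}$ has independent units, and every unit other than $i$ has law $P_{<V}$. Its density with respect to $P^{\otimes n}_{<V}$ is therefore at most $1/p$. Each term of the sum is at most $2\delta/p$. ∎

*Proof of Theorem 1(a).* Let $G$ be the event that $\mathbf F_i=\mathbf x_{\mathbf F}$ under $\mathrm{do}_i(\mathbf x_{\mathbf R})$. On $G$, the interventions $\mathrm{do}_i(\mathbf x_{\mathbf R})$ and $\mathrm{do}_i(\mathbf x)$ produce the same values, by induction along the order. Hence

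$$P(G,Y_i=y)\le P\big(Y_i=y\mid\mathrm{do}_i(\mathbf x)\big)\le1-P(G,Y_i\ne y),$$

where the outer terms are evaluated under $\mathrm{do}_i(\mathbf x_{\mathbf R})$. Under $L$, the outer terms equal $l$ and $r$. Apply Lemma 2 and average over $i$. ∎

### A.2 Probe Units

We next build a unit with two switches. Its law changes only when both switches are on.

Let each $V\in\mathbf A\setminus\{Y\}$ select one child in $\mathbf A$. Let $\mathrm{in}(V)$ be the set of variables that selected $V$. These sets partition $\mathbf A\setminus\{Y\}$. Put $\chi(0)=1$, $\chi(1)=-1$, and $\chi=0$ on all other values. Define

$$\phi_V(\mathbf v)=\chi(v_V)\prod_{W\in\mathrm{in}(V)}\chi(v_W).$$

This function depends only on $V$ and its parents, and it sums to zero over $v_V$.

For a fragile $X$, fix a path $X=W^0\leftrightarrow\dots\leftrightarrow W^k$ of distinct variables in $\mathbf A$, where $W^k$ is a child of $X$. Take independent fair signs $s_1,\dots,s_k$, and store $s_j$ in an exogenous parent shared by $W^{j-1}$ and $W^j$. For switches $a,b\in\{0,1\}$, put

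$$w_0=a\,s_1,\qquad w_j=s_js_{j+1}\quad(0<j<k),\qquad w_k=b\,s_k .$$

A *probe for $X$* follows $M_0$, except that each $W^j$ uses the kernel $p_{W^j}+\eta\, w_j\phi_{W^j}$. Here $\eta>0$ is at most the smallest kernel entry of $M_0$. Only $X$ reads $a$, and only $W^k$ reads $b$.

**Lemma 3.** *(i) If $ab=0$, the probe's endogenous variables have the same law as in $M_0$, observationally and under every design. The same holds for all $a,b$ under a design that overwrites $X$.*

*(ii) If $a=b=1$, the observational mean of $\chi(Y)$ is*

$$\mu_X=E_{M_0}\chi(Y)+\eta^{k+1}\gamma_X,$$

*where $\gamma_X$ is a polynomial on base models that is not identically zero.*

*Proof.* Expand the product of the kernels. The terms are indexed by sets $J\subseteq\{0,\dots,k\}$, and each carries the factor $\prod_{j\in J}w_j$. If $J$ is nonempty and proper, some sign occurs exactly once, so the term averages to zero. For the full set, the factor is $ab$. That term is absent when $X$ is overwritten. This proves (i), and it gives the formula in (ii) with

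$$\gamma_X=\sum_{\mathbf u}\sum_{\mathbf v\in\Omega_{\mathbf A}}P(\mathbf u)\,\chi(v_Y)\prod_{V\text{ off the path}}p_V\ \prod_{j=0}^k\phi_{W^j}.$$

To see that $\gamma_X\not\equiv0$, evaluate it at the following parameters. Each $V\in\mathbf A$ off the path outputs $1$ if an odd number of members of $\mathrm{in}(V)$ equal $1$, and outputs $0$ otherwise.

The nonzero terms then correspond to the $2^{k+1}$ binary assignments to the path. In each of them, all variables are binary and $\phi_V=1$ off the path. Moreover $\prod_{V\in\mathbf A}\phi_V=\chi(v_Y)$, because every variable other than $Y$ appears twice in the product. Each assignment thus contributes $\chi(v_Y)^2=1$, and $\gamma_X=2^{k+1}$. ∎

### A.3 Tightness

*Proof of Theorem 1(b).* If $\mathbf F=\emptyset$, disconnected copies of $M_0$ attain $l=r$. Otherwise, put $\gamma=\prod_{X\in\mathbf F}\gamma_X$.

**Constants.** Call the means of $\chi(Y)$ in $M_0$, observationally and under the given designs, the *ordinary means*. There are finitely many. Since $\gamma(M_0)\ne0$, we can choose $\eta$ so that no $\mu_X$ is an ordinary mean. Let $3\kappa$ be the smallest distance between a $\mu_X$ and an ordinary mean.

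**The model.** Let $\mathcal L$ be the list of pairs $(X,x)$, where $X\in\mathbf F$ and $x$ is its value in $\mathbf x$. For each pair and each $h\in\mathbb Z_3$, reserve a *block* of $m$ probes for $X$. All remaining units are *regular* and follow $M_0$. Each unit has its own independent exogenous values and signs.

Let $\#_x(\bar X)$ be the number of regular entries of $\bar X$ that equal $x$, modulo $3$. In block $(X,x,h)$, set

$$a=\mathbb 1\{\#_x(\text{natural }\bar X)=h\},\qquad b=\mathbb 1\{\#_x(\text{actual }\bar X)=h+1\}.$$

The mechanism of $\bar X$ can compute $a$ by generating its regular entries first. The mechanism of $\bar W^k$ can compute $b$ because $X$ is a parent of $W^k$.

The mechanism of $\bar Y$ first generates provisional values for all units by these rules. A block for $X$ *rings* if its average of $\chi(Y)$ lies within $\kappa$ of $\mu_X$. If any block rings, the mechanism overwrites all regular outcomes using one coin of bias $t$. It writes $y$ on heads and another value on tails. This defines a group model with diagram $\mathcal G$.

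**Fit.** Omit the final overwrite for the moment. The regular units are then disconnected copies of $M_0$. Given their natural and actual values, all switches are fixed and the probes are independent.

Consider the observational regime or one of the designs. If $X$ is not overwritten, its natural and actual values agree, so $ab=0$ in all its blocks. Whether or not $X$ is overwritten, Lemma 3(i) therefore applies. The group has exactly the law of disconnected copies of $M_0$.

The overwrite changes something only if a block rings. By Hoeffding's inequality, this has probability at most

$$\delta_m=6|\mathcal L|\,e^{-m\kappa^2/2}.$$

**Effect.** Apply $\mathrm{do}_i(\mathbf x)$ to a regular unit. If the natural value of $X_i$ differs from $x$, then $\#_x$ increases by one, and exactly one block of $(X,x)$ has $a=b=1$. Otherwise no block of $(X,x)$ does. By Lemma 3 and Hoeffding's inequality, the ringing blocks are exactly those with $a=b=1$, except with probability $\delta_m$.

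Up to this error, the outcome is overwritten exactly when the natural value of $\mathbf F_i$ differs from $\mathbf x_{\mathbf F}$. Before the overwrite, unit $i$ follows $M_0$. By Lemma 1 with $n=1$ and the argument for part (a),

$$\Big|P\big(Y_i=y\mid\mathrm{do}_i(\mathbf x)\big)-\big(l+t(r-l)\big)\Big|\le\delta_m .$$

Choose $t$ so that $l+t(r-l)=\theta^*$. The probes form a fraction $3|\mathcal L|m/n$ of the units, so

$$|\theta(M)-\theta^*|\le\delta_m+3|\mathcal L|m/n.$$

Taking $m=\lceil\sqrt n\rceil$ completes the proof. ∎

For the claim about populations of $N$ units, take $m=\lceil4\kappa^{-2}\ln N\rceil$ and let $n$ be a large constant multiple of $m$. Leftover units follow $M_0$. The total misfit is at most $N\delta_m=O(1/N)$.

*Proof of Corollary 2.* The bounds are valid because $\mathrm{do}_i(x)$ changes nothing when $X_i=x$.

For tightness, use the construction above with $\mathcal L=\{(X,x):x\in B\}$. If the first ringing block belongs to $(X,x)$, write $y^{(x)}$ on heads and another value on tails. The coin is exogenous, so it is the same in all worlds.

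Changing an entry from $x'$ to $x$ raises $\#_x$ by $1$ and raises $\#_{x'}$ by $2$ modulo $3$. So only a block of $(X,x)$ is switched on. Except with probability $(|B|+1)\delta_m$, the correct blocks ring in the factual world and in all $|B|$ hypothetical worlds.

On heads, the queried event then holds exactly when $E$ holds and either $X_i\notin B$ or $Y_i=y^{(X_i)}$. On tails, it holds exactly when $E$ holds, $B=\{X_i\}$ and $Y_i=y^{(X_i)}$. These are the two endpoints, and varying $t$ gives the values between them. ∎

## B. Exactly Independent Data

### B.1 Hiding a Checksum

The construction hides a message in data without changing their law, as in steganography (Cachin 1998). Sums along C-trees are also used by Shpitser and Pearl (2006) and Evans (2021).

Put $g=|\mathbf X|+1$, so that $K=g|\mathbf T|+1$ is coprime to $g$.

**Lemma 4.** *Let $S$ be the sum modulo $K$ of $n\ge K^2\ln K/(2\varepsilon)$ independent bits with means in $[\varepsilon,1-\varepsilon]$. Then $S$ can be coupled with a uniform $\tau\in\mathbb Z_K$ so that $S\in\{\tau,\tau+g\}$ always.*

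*Proof.* For a bit with mean $\beta$ and for $j\not\equiv0$,

$$|1-\beta+\beta e^{2\pi \mathrm ij/K}|^2=1-4\beta(1-\beta)\sin^2(\pi j/K)\le1-8\varepsilon/K^2 .$$

Put $\pi_j=P(S=jg)$ for $0\le j<K$. Fourier inversion gives $|\pi_j-1/K|\le e^{-4\varepsilon n/K^2}\le K^{-2}$. Define

$$\alpha_j=\frac1{2K}+\sum_{h=0}^{j}\Big(\frac1K-\pi_h\Big).$$

A partial sum of a zero-sum sequence is at most half its $\ell_1$ norm in absolute value. Hence $\alpha_j\in[0,1/K]$.

Give mass $\alpha_j$ to $(\tau,S)=(jg,(j+1)g)$ and mass $1/K-\alpha_j$ to $(jg,jg)$. Then $\tau$ is uniform, and $S=jg$ has probability $1/K-\alpha_j+\alpha_{j-1}=\pi_j$, with indices taken modulo $K$. ∎

*Proof of Theorem 2(a).* **The model.** Start from $n$ disconnected copies of $M_0$. Choose a spanning tree of $(\mathbf T,\leftrightarrow)$. Give each edge an independent uniform key in $\mathbb Z_K$, stored in a shared exogenous parent. Add the key at one endpoint and subtract it at the other, and let $\xi_V$ be the total at $V$.

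Then $\sum_{V\in\mathbf T}\xi_V=0$. Removing leaves one at a time shows that $(\xi_V)_{V\ne Y}$ are independent and uniform.

Define $\mathrm{in}(V)$ inside $\mathbf T$ as in A.2. Let $S_V$ count, modulo $K$, the entries of $\bar V$ that equal a marked value. For a treatment, mark its value in $\mathbf x$; for other variables, mark $0$. Each $V\in\mathbf T$ computes

$$\tau_V=\xi_V+\sum_{W\in\mathrm{in}(V)}S_W(\text{actual }\bar W).$$

For $V\ne Y$, Lemma 4 applies to the base law of $S_V$, given the parents and the base exogenous values. The mechanism draws $S_V$ from that coupling given $\tau_V$. It then draws $\bar V$ from its base conditional law given $S_V$. The outcome is generated provisionally as in $M_0$.

**Its law.** Consider $V\in\mathbf T\setminus\{Y\}$. Earlier variables depend on the keys only through earlier totals $\xi_W$. So $\tau_V$ is uniform given those variables and the base exogenous values, and $\bar V$ has exactly its base conditional law. This holds under interventions too.

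**The checksum.** For the natural vectors, write $S_V=\tau_V+g\,e_V$ with $e_V\in\{0,1\}$. Let $d$ be the number of entries changed by $\mathrm{do}_i(\mathbf x)$. Each change raises one count by one. Summing the definition of $\tau_V$ over $\mathbf T$ gives

$$\tau_Y=g\sum_{V\ne Y}e_V+d\pmod K .$$

The right side is an integer less than $K$, and $0\le d<g$. The mechanism of $\bar Y$ can therefore read off $d$. If $d>0$, it overwrites all outcomes, with $y$ with probability $t$ and with another value otherwise.

Without intervention, and under designs outside $\mathbf T$, the same calculation holds with $d=0$. The law is then exactly that of disconnected copies. Under $\mathrm{do}_i(\mathbf x)$, the probability that $Y_i=y$ is $P(\mathbf x,y)+t(1-P(\mathbf x))$. ∎

### B.2 Converses

*Proof of Theorem 2(b).* Call a set $\mathbf W\subseteq\mathbf V$ *flat* if $Q_{\mathbf W}$ is constant. The set $\mathbf V$ is flat by assumption.

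If $\mathbf W$ is flat, summing out variables shows that every subset that is ancestral within $\mathbf W$ is flat. Each c-component $\mathbf S$ of $\mathbf W$ is flat as well, because for $V\in\mathbf S$,

$$Q_{\mathbf S_{\le V}}/Q_{\mathbf S_{<V}}=Q_{\mathbf W_{\le V}}/Q_{\mathbf W_{<V}}.$$

Define $Q'_{\mathbf W}$ like $Q_{\mathbf W}$, but replace $X_i$ by $x$ wherever $\bar X$ is an argument of a mechanism. If $\mathbf W$ is flat and $X\notin\mathbf W$, then $Q'_{\mathbf W}$ is the same constant. Let $L_{\mathbf W}$ be the product of $Q'_{\mathbf W}$ and the uniform law on the variables outside $\mathbf W$. Then $L_{\mathbf V}$ is the law of the natural values under $\mathrm{do}_i(x)$.

Start from $\mathbf W=\mathbf V$ and repeat the following step. First replace $\mathbf W$ by $Y$ and its ancestors within $\mathbf W$. This preserves flatness and the $\bar Y$-marginal of $L_{\mathbf W}$. Then factor $Q'_{\mathbf W}$ over c-components, and let $\mathbf S$ be the one that contains $Y$.

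- If $X\notin\mathbf S$, the factor for $\mathbf S$ is constant. No other factor involves $\bar Y$, since $Y$ has no child in $\mathbf W$. So $\bar Y$ is uniform, and we are done.
- If $X\in\mathbf S$, all other factors are constant, so $L_{\mathbf W}=L_{\mathbf S}$. Also $\mathbf S\ne\mathbf W$, since otherwise $\mathbf W$ would be a $Y$-rooted C-tree containing $X$. Replace $\mathbf W$ by $\mathbf S$.

The set shrinks whenever the second case occurs, so the first case is eventually reached. ∎

*Proof of Proposition 1.* Evaluate $f_Y$ at the vector $\bar Z$ with its $i$-th entry replaced by $x$, and let $Y^*$ be the $i$-th output. Zero misfit makes the entries of $\bar Z$ independent, so $Y^*$ is independent of $Z_i$.

Whenever $\bar X=\bar Z$, the variable $Y^*$ equals the outcome of unit $i$ under $\mathrm{do}_i(x)$. If moreover $Z_i=x$, it equals the observed $Y_i$. The event $\bar X\neq\bar Z$ has probability at most $n\varepsilon$, both unconditionally and given $Z_i=x$.

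So $P(Y^*=y)$ is within $n\varepsilon$ of both $P(Y_i=y\mid\mathrm{do}_i(x))$ and $P(y\mid Z=x)$. ∎

## C. The Entropic Description of the IV Diagram

We use the soft-covering lemma (Cuff 2013, Sec. IV). Let $q(w,z)$ be a law on finite sets, and let $\lambda>I_q(W;Z)$. Draw $\lceil e^{n\lambda}\rceil$ codewords independently from $q(w)^{\otimes n}$, and pass a uniformly chosen codeword through $q(z\mid w)^{\otimes n}$. The lemma states that the total variation distance between the output law, given the codewords, and $q(z)^{\otimes n}$ tends to zero in expectation.

*Proof of Theorem 3.* **Inclusion.** Let $U$ be the confounder of $X$ and $Y$. It is independent of $\bar Z$, and each $\rho_i$ is a function of $(\bar X,U)$. By concavity and subadditivity of entropy,

$$nH_{q_M}(Z\mid X,\rho)\ \ge\ \sum_iH(Z_i\mid X_i,\rho_i)\ \ge\ H(\bar Z\mid\bar X,U)\ \ge\ H(\bar Z)-nH_{q_M}(X).$$

For misfit $\delta\le1/2$, a coupling and Fano's inequality give

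$$H(\bar Z)\ge nH_P(Z)-\delta n\ln|\Omega_Z|-h_2(\delta),$$

where $h_2$ is the binary entropy. Dividing by $n$ and passing to the limit gives $I_q(Z;X,\rho)\le H_P(X)$.

The marginal constraint follows from $Y_i=\rho_i(X_i)$. The claim of emptiness follows from $I_q(Z;X,\rho)\ge I_P(Z;X,Y)$.

**Equality.** First let $q$ satisfy the entropy constraint strictly, and choose $\lambda$ with $I_q(Z;X,\rho)<\lambda<H_P(X)$. Let $U$ contain $\lceil e^{n\lambda}\rceil$ independent codewords $(\bar x(j),\bar\rho(j))$, each with law $q(x,\rho)^{\otimes n}$.

In an auxiliary experiment, choose an index $J$ uniformly and draw $\bar Z$ from codeword $J$ through $q(z\mid x,\rho)^{\otimes n}$. Then $(\bar Z,\bar x(J),\bar\rho(J))$ has law exactly $q^{\otimes n}$.

In the group model, draw $\bar Z\sim P(z)^{\otimes n}$ independently of $U$. Let $f_X$ draw $J$ from its auxiliary conditional law given $\bar Z$ and the codewords, arbitrarily where that law is undefined. It outputs $\bar x(J)$. By soft covering, the distance between the two joint laws of the codewords, $\bar Z$ and $J$ tends to zero.

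On input $\bar x'$, the function $f_Y$ looks for indices $j$ such that $\bar x(j)$ is within Hamming distance one of $\bar x'$. If there is exactly one, it outputs $\rho_i(j)(x'_i)$ for each unit $i$. Otherwise it outputs zeros. This recovers $J$ in the factual world and under every $\mathrm{do}_i(x)$, unless another codeword lies within distance two of $\bar x(J)$.

We bound that event in the auxiliary experiment. Fix $\lambda'\in(\lambda,H_P(X))$. With probability tending to one, $P^{\otimes n}(\bar x(J))\le e^{-n\lambda'}$. Since $P(x)$ is positive, the ball of radius two around $\bar x(J)$ then has mass $O(n^2e^{-n\lambda'})$. A union bound over the other codewords tends to zero. Hence the misfit tends to zero and $q_M\to q$.

Finally, suppose $q$ meets the constraint with equality. Let $q_0$ extend $P$ by taking $\rho$ to be the constant function with value $Y$. Then $I_{q_0}(Z;X,\rho)=I_P(Z;X,Y)<H_P(X)$. Mutual information is convex in the channel when the law of $Z$ is fixed. So $(1-t)q+tq_0$ satisfies the constraint strictly for $0<t\le1$. Since $\mathcal Q(P)$ is closed, it contains $q$. ∎
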